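# Chain the Trials, Drop the Weights: Per-Protocol Survival Curves at Quadratic Rather Than Exponential Cost in Sequential Trial Emulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential trial emulation (STE) censors controls when they start treatment and corrects for this with cumulative inverse-probability weights. We prove that, for an absorbing treatment, the usual outcome models make these weights unnecessary. The surviving controls of one trial form the population of the next. Under additive-hazards, Cox or pooled logistic models without treatment–covariate interaction, this nesting identifies the never-treat curve with no adherence model and no Markov assumption.

For additive hazards we determine the minimax rate. Let $N$ be the horizon in units of the typical waiting time to treatment. The weighted fit can need a sample exponential in $N$ merely to be computable. An unweighted estimator that chains consecutive trials recovers the whole risk-difference curve with error of order $N/\sqrt n$, and no estimator does better. If the treatment effect is a polynomial of degree $d$ in the trial index, the optimal rate is $N^{d+1}/\sqrt n$. An unrestricted trial-specific effect, or an interaction with one binary time-varying confounder, forces an exponential sample size on every method. We also give simultaneous confidence bands that are valid uniformly over adherence mechanisms, at horizons growing polynomially in $n$.

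**Key words:** Additive hazards; Artificial censoring; Confidence bands; Minimax rate; Per-protocol effect; Positivity; Sequential trial emulation.

## 1 Introduction

**Background and motivation.** STE opens a trial at every visit among those not yet treated and compares initiators with non-initiators (Hernán et al., 2008; Gran et al., 2010; Danaei et al., 2013). For a per-protocol effect, controls are censored when they later initiate. The remaining controls receive inverse-probability-of-artificial-censoring weights (IPACW). A hazard model in treatment and trial-baseline covariates is then fitted to the stacked data and standardised to a marginal risk difference (Keogh et al., 2023). Its coefficients are usually shared across trials, or depend on the trial index through a simple function (Su et al., 2024).

Karim (2026) studied inference for the additive-hazards version and showed that variances must be clustered on the subject. Even with clustering, nominal 95% bands covered the curve in only 88% of simulations, with no improvement from $n=300$ to $n=5000$. The sampling error shrank roughly like $n^{-0.3}$, which that paper attributes to heavy-tailed weights. Its theory holds the number of visits fixed.

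**The open problem.** The underlying difficulty is that adherent controls run out. If a steady fraction initiates at each visit, none remain after a time of order $\log n$. Calibrating the weights (Limozin et al., 2026) cannot prevent this. Marginal density ratios (Ke et al., 2026, following Xie et al., 2019) avoid products of weights, but they require a sufficient state and adherent subjects at every follow-up time. This leaves a basic question: *under the model that STE already assumes, how much data does the per-protocol curve require, and are the weights needed to obtain it?*

**Contributions.** We answer this question for absorbing treatments.

**Identification.** The overlap between trials, which complicates variance estimation, also supplies an equation linking each trial to the next. This equation replaces the weights in all three common outcome models (Proposition 1).

**Optimal rates.** For additive hazards we give an explicit estimator and matching upper and lower bounds (Propositions 2 and 3). The bounds are non-asymptotic, and their constants do not depend on the spacing of the visits. Pooling and the absence of interaction reduce the cost from exponential to quadratic when imposed together, but neither does so alone (Proposition 4). Table 1 collects the results. A quadratic upper bound also holds for the pooled Cox model (Proposition 6).

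**Inference.** A subject-level multiplier band has nominal limiting coverage for the population curve, with every estimation step accounted for and no moment condition on weights (Proposition 5).

*Table 1. Worst-case sample size for a fixed small error in the risk-difference curve. Here $N$ is the horizon divided by the time scale of treatment initiation.*

| Additive-hazards model | Method | Sample size |
|---|---|---|
| Pooled, no interaction | IPACW fit | at least exponential in $N$ |
| Pooled, no interaction | optimal (chained) | order $N^2$ |
| Effect of degree $d$ in the trial index, no interaction | optimal (chained) | order $N^{2d+2}$ |
| Trial-specific effect, no interaction | any | at least exponential in $N$ |
| Pooled, with interaction | any | at least exponential in $N$ |

**Relation to earlier work.** Structural nested models also avoid cumulative weights (Robins, 1994; Seaman et al., 2020), and Ying and Tchetgen Tchetgen (2021) use one to obtain a recursive estimator under treatment switching. Those models are postulated conditionally on the accumulated past. The STE model conditions only on each trial's own baseline covariates, and these conditioning sets are not nested. Appendix B.2 gives a law that satisfies the STE model exactly although every earlier covariate value modifies the effect.

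Models posed at several origins are known to constrain one another (Jewell and Nielsen, 1993; Robins et al., 2007). We use one such constraint for estimation. Recursive recovery of long-run effects under homogeneity appears in econometrics (Cellini et al., 2010), and Borusyak et al. (2024) warn that event-study regressions perform this extrapolation implicitly. To our knowledge, the redundancy of IPACW under the STE model and the minimax rates in Table 1 are new. The probability inequalities and the multiplier construction are standard.

**Roadmap.** Section 2 defines the model and estimator, Section 3 states the theory, and Section 4 discusses its use and limits. Appendices A–D contain all proofs.

## 2 Methods

### 2.1 Setting, model and estimand

We observe $n$ i.i.d. subjects at visits $m=0,\dots,K-1$, with follow-up ending at time $K$. Let $T>0$ be the event time. Let $G$ be the visit at which treatment starts, with $G=\infty$ if it does not start before the event or the end of follow-up. Once started, treatment continues. Put

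$$R_m=1\{T>m,\ G\ge m\},\qquad A_m=1\{G=m\}.$$

Thus $R_m$ indicates eligibility for trial $m$, and $A_m\le R_m$ indicates its treated arm. The trial-baseline vector $Z_m\in\mathbb R^p$ contains an intercept and the current confounders. It may also contain functions of $m$.

Let $T^m$ be the counterfactual event time under initiation at $m$, and $T^\infty$ that under no treatment. For $m+t\le K$ define

$$S^1_m(t\mid z)=\Pr(T^m>m+t\mid R_m=1,Z_m=z),$$
$$S^0_m(t\mid z)=\Pr(T^\infty>m+t\mid R_m=1,Z_m=z).$$

Both equal one at $t=0$. The estimand is the marginal risk-difference curve up to a horizon $H$:

$$\mathrm{MRD}(\tau)=E\{S^0_0(\tau\mid Z_0)-S^1_0(\tau\mid Z_0)\},\qquad \tau=1,\dots,H.$$

The additive-hazards marginal structural model is

$$S^1_m(t\mid z)=e^{-b(t)^\top z},\qquad S^0_m(t\mid z)=e^{-b(t)^\top z+B_A(m,t)},\tag{1}$$

with $b(0)=0$ and $B_A(m,0)=0$. Here $B_A$ is the cumulative treatment coefficient. We take it to be a polynomial of degree at most $d$ in the trial index $m$, and leave all dependence on $t$ unrestricted. The case $d=0$ is the pooled Aalen model of Keogh et al. (2023) and Karim (2026).

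### 2.2 The chained estimator

Proposition 1 establishes the *nesting identity*

$$E\{R_m(1-A_m)S^0_m(t\mid Z_m)\}=E\{R_{m+1}S^0_{m+1}(t-1\mid Z_{m+1})\}.\tag{2}$$

Define

$$u_m(t)=E\{R_me^{-b(t)^\top Z_m}\},\qquad v_m(t)=E\{R_m(1-A_m)e^{-b(t)^\top Z_m}\},$$
$$\Delta(m,t)=\log u_{m+1}(t-1)-\log v_m(t).$$

Substituting (1) in (2) and telescoping gives

$$\Delta(m,t)=B_A(m,t)-B_A(m+1,t-1),\qquad B_A(0,\tau)=\sum_{m=0}^{\tau-1}\Delta(m,\tau-m).\tag{3}$$

Late trials may be empty. However, $\Delta(m,t)$ has degree at most $d$ in $m$, so early trials determine it. Choose a block length $J\ge1$, comparable to the typical waiting time to treatment, and put

$$J_d=(d+1)J,\qquad N=H/J.$$

Let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials for the nodes $0,\dots,d$. Then $\Delta(kJ+j,t)=\sum_i\ell_i(k)\Delta(iJ+j,t)$ for $0\le j<J$, and (3) becomes

$$B_A(0,\tau)=\sum_{0\le k<\tau/J}\ \sum_{i=0}^d\ell_i(k)\,D(iJ,\tau-kJ),\qquad D(m,t)=\sum_{0\le j<\min(J,t)}\Delta(m+j,t-j).\tag{4}$$

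Only trials $0,\dots,J_d$ enter (4). Write $\mathbb P_n$ for the sample average. Estimation has three steps.

1. **Fit the treated arms without weights.** Let $I=1\{G<J_d\}$ and $Y(t)=1\{T>G+t\}$. Set $\hat b(0)=0$. For $t=1,\dots,H$, let $\hat b(t)$ minimise the convex function
$$\mathbb P_n\big[I\{e^{-b^\top Z_G}+Y(t)\,b^\top Z_G\}\big]$$
over $\|b\|\le M+1$, where $M$ is the bound in (C4) below. This is a log-link regression among initiators.
2. **Chain the trials.** Replace $E$ and $b$ by $\mathbb P_n$ and $\hat b$ in $u_m$ and $v_m$, and compute $\hat B_A(0,\tau)$ from (4).
3. **Standardise.** Set $\widehat{\mathrm{MRD}}(\tau)=\hat u_0(\tau)\{e^{\hat B_A(0,\tau)}-1\}$.

If a logarithm is undefined, the estimate is set to zero. For $d=0$ and $J=1$, the second step is simply

$$\hat B_A(0,\tau)=\sum_{t=1}^\tau\log\frac{\mathbb P_n\{R_1e^{-\hat b(t-1)^\top Z_1}\}}{\mathbb P_n\{(1-A_0)e^{-\hat b(t)^\top Z_0}\}}.$$

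### 2.3 Confidence interval methods

With $\Gamma(t)=E\{IZ_GZ_G^\top e^{-b(t)^\top Z_G}\}$, the influence function of $\hat b(t)$ is

$$\mathrm{IF}_b(t)=\Gamma(t)^{-1}IZ_G\{e^{-b(t)^\top Z_G}-Y(t)\}.$$

Each $u_m(t)$ and $v_m(t)$ has the form $w=E\{We^{-b(t)^\top Z_m}\}$ for an indicator $W$. Its logarithm has influence function

$$\mathrm{IF}_{\log w}=w^{-1}\big[We^{-b(t)^\top Z_m}-w-E\{WZ_me^{-b(t)^\top Z_m}\}^\top\mathrm{IF}_b(t)\big].$$

Applying the linear combination (4) to these functions gives $\mathrm{IF}_{B_A}(\tau)$. The subject-level influence function of the risk difference is

$$\psi_\tau=u_0(\tau)e^{B_A(0,\tau)}\,\mathrm{IF}_{B_A}(\tau)+\mathrm{MRD}(\tau)\,\mathrm{IF}_{\log u_0(\tau)}.$$

Let $\hat\psi_\tau$ be its plug-in version, $\sigma_\tau^2=E\psi_\tau^2$ and $\hat\sigma_\tau^2=\mathbb P_n\hat\psi_\tau^2$. Fix a set of horizons $\mathcal T\subseteq\{1,\dots,H\}$. Draw independent standard normal multipliers $\xi_i$, and let $\hat c$ be the conditional $1-\alpha$ quantile of $\max_{\tau\in\mathcal T}|n^{-1/2}\sum_i\xi_i\hat\psi_{\tau,i}|/\hat\sigma_\tau$. The band is

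$$\widehat{\mathrm{MRD}}(\tau)\pm\hat c\,\hat\sigma_\tau/\sqrt n,\qquad\tau\in\mathcal T.\tag{5}$$

## 3 Theory

**Standing assumptions.**

- **(C1) Consistency.** On $\{G=m\}$, $T=T^m$. On $\{G\ge m\}$, the events $\{T>m\}$ and $\{T^\infty>m\}$ coincide.
- **(C2) Exchangeability at each trial baseline.** Given $R_m=1$ and $Z_m$, the indicator $A_m$ is independent of $T^m$ and is independent of $T^\infty$.

**Model and regularity conditions.** We take $H\ge\max(2,J_d)$ and $H+J_d-1\le K\le2H$. The lower limit on $K$ gives the early initiators follow-up of length $H$. The upper limit is used only in the lower bounds.

- **(C3)** Model (1) holds at integer times, with $B_A(\cdot,t)$ of degree at most $d$.
- **(C4)** For constants $M,\kappa>0$, we have $\|Z_m\|\le M$, $\|b(t)\|\le M$,
$$\Pr(R_{J_d}=1)\ge\kappa,\qquad\lambda_{\min}\{E(IZ_GZ_G^\top)\}\ge\kappa.$$

**Remarks on the conditions.** Condition (C2) is what justifies adjusting each trial for its baseline covariates alone. It follows from sequential exchangeability when the initiation probability depends on the past only through $Z_m$, as in Karim (2026).

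Condition (C4) requires a fixed fraction of the cohort to initiate early, with some variation in their covariates, and a fixed fraction to remain eligible at visit $J_d$. Adherence may be impossible at some covariate values, and nobody need remain untreated after that visit. There is no model for the evolution of the covariates.

Let $\mathcal P_d$ be the set of laws satisfying (C1)–(C4). We measure an estimator by the loss

$$\mathcal L=1\wedge\max_{1\le\tau\le H}|\widehat{\mathrm{MRD}}(\tau)-\mathrm{MRD}(\tau)|.$$

For a class $\mathcal P$, the minimax risk is $\mathcal R(\mathcal P)=\inf\sup_{P\in\mathcal P}E_P\mathcal L$, with the infimum over all estimators.

**Proposition 1 (Identification without weights).** *Assume (C1) and (C2).*

*(a) Identity (2) holds for every real $t\in[1,K-m]$.*

*(b) Suppose that every trial has controls with positive probability and that the treated curves $S^1_m$ are identified. Suppose also that the discrete hazards $h^a_m(t\mid z)=1-S^a_m(t\mid z)/S^a_m(t-1\mid z)$ lie in $(0,1)$. Let one of the following hold at integer $t$, with arbitrary unknown constants $\gamma=\gamma(m,t)$:*

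$$S^0_m=e^{\gamma}S^1_m,\qquad S^0_m=(S^1_m)^{\exp(-\gamma)},\qquad \operatorname{logit}h^0_m=\operatorname{logit}h^1_m-\gamma.$$

*Then (2) identifies every never-treat curve $S^0_m$.*

The three relations follow from the additive-hazards, Cox and pooled logistic models without interaction, respectively. The treated curves are identified whenever initiation has positive probability given $Z_m$, or through a regression model with a nonsingular design. Part (b) does not require pooling.

**Proposition 2 (Error of the chained estimator).** *There is a constant $C$, depending only on $(d,p,M,\kappa)$, such that the following hold for all $n,J,H,K$.*

*(a) The chained estimator satisfies*
$$\sup_{P\in\mathcal P_d}E_P\mathcal L\le C\,\frac{N^{d+1}}{\sqrt n}.$$

*(b) Let $d=0$. Replace the second equation of (1) by*
$$|\log S^0_m(t\mid Z_m)+b(t)^\top Z_m-B_A(t)|\le\zeta\le1\quad\text{on }\{R_m=1\},\ \text{for }m\le J,$$
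*where $B_A$ is some function with $B_A(0)=0$. Then $E\mathcal L\le CN(n^{-1/2}+\zeta)$.*

In the next two propositions $p\ge2$, and $M$ is large enough and $\kappa$ small enough in terms of $d$ and $p$ alone.

**Proposition 3 (Minimax rate).** *There is a constant $c_d>0$ such that*

$$c_d\min\Big\{1,\frac{N^{d+1}}{\sqrt n}\Big\}\ \le\ \mathcal R(\mathcal P_d)\ \le\ C\min\Big\{1,\frac{N^{d+1}}{\sqrt n}\Big\}.$$

Now enlarge $\mathcal P_0$ in two ways. In $\mathcal P_{\rm int}$ the treatment term is $B_A(t)^\top z$, with a vector coefficient that is still common to all trials. In $\mathcal P_{\rm unp}$ there is no interaction, but $B_A(m,t)$ is unrestricted.

**Proposition 4 (Neither restriction suffices alone).** *There is an absolute constant $c>0$ such that*

$$\min\{\mathcal R(\mathcal P_{\rm int}),\ \mathcal R(\mathcal P_{\rm unp})\}\ge c\min\Big\{1,\frac{e^{N/32}}{\sqrt n}\Big\}.$$

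**Scope of the lower bounds.** Propositions 3 and 4 remain true when sequential exchangeability holds, the additive model holds at all real times, and the initiation probabilities are known and lie in $[1/(4J),1/2]$. They therefore cover weighted, doubly robust and g-computation estimators, even those given the true weights.

**Proposition 5 (Uniformly valid bands).** *Fix $d,p,M,\kappa$, $\alpha\in(0,1)$ and $\sigma_*>0$. Let $J,H,K,\mathcal T$ vary with $n$ so that*

$$(JN^{d+1})^4\log^7(nK)=o(n).$$

*The probability that (5) contains $\mathrm{MRD}(\tau)$ for all $\tau\in\mathcal T$ tends to $1-\alpha$, uniformly over laws in $\mathcal P_d$ with $\min_{\tau\in\mathcal T}\sigma_\tau\ge\sigma_*$.*

For the pooled model, this permits horizons up to $n^{1/4}$ apart from logarithms.

The last result shows that the quadratic cost is not peculiar to additive hazards. Under a Cox model the covariate coefficient $\beta$ is shared by both arms, so it can be estimated from initiators without weights.

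**Proposition 6 (Pooled Cox model).** *Assume (C1), (C2) and $S^0_m(t\mid z)=\exp\{-\Lambda(t)e^{\beta^\top z}\}$ for $m=0,1$ and real $t\in[0,K-m]$. Suppose $\|Z_m\|,\|\beta\|\le M$, $\Pr(R_1=1)\ge\kappa$ and $\kappa/K\le\Lambda'\le M/K$. For any estimator with $\|\hat\beta\|\le M$, put*

$$\hat F_0(x)=\mathbb P_n\{(1-A_0)\exp(-xe^{\hat\beta^\top Z_0})\},\qquad\hat F_1(x)=\mathbb P_n\{R_1\exp(-xe^{\hat\beta^\top Z_1})\}.$$

*Set $\hat\Lambda(0)=0$. For $t=1,2,\dots$, let $\hat\Lambda(t)$ minimise $|\hat F_0(x)-\hat F_1\{\hat\Lambda(t-1)\}|$ over $x\in[0,M]$. Then, with $C$ depending only on $(M,\kappa)$,*

$$E\max_{t\le K/2}|\hat\Lambda(t)-\Lambda(t)|\le CK\big(n^{-1/2}+E\|\hat\beta-\beta\|\big).$$

**Remark (the cost of the weighted fit).** Suppose each eligible subject initiates with probability at least $1/(4J)$ per visit. The probability that the stacked data contain any control record beyond trial time $H/2$ is then at most $ne^{-N/8}$. Without such records the weighted Aalen design matrix is singular, however the weights are stabilised, truncated or calibrated. The weighted fit is thus confined to $N=O(\log n)$. Under the same pooled model, the chained estimator is consistent whenever $N=o(\sqrt n)$.

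## 4 Discussion

### 4.1 Summary of findings

Without interaction, the treated arm reveals how covariates affect survival in both arms. One scalar per trial and follow-up time remains unknown, and nesting supplies one equation for each. Pooling allows all these equations to be evaluated in early trials, where controls are plentiful. Errors then add across the $N$ blocks of follow-up, which explains the rate $N/\sqrt n$.

### 4.2 Practical guidance for analysts

1. If the outcome model is pooled and has no interaction, the chained estimate is available without a further structural assumption. Where the weighted fit is also stable, a marked disagreement between the two indicates that an assumption has failed.
2. Choose $J$ so that substantial fractions of the cohort have, and have not, initiated by visit $J_d$.
3. Report a sensitivity analysis in $\zeta$. The bias term $N\zeta$ cannot be improved at long horizons (Appendix B.3).
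4. Handle discrete time-fixed effect modifiers by stratification. The obstruction for $\mathcal P_{\rm int}$ comes from a time-varying modifier.

### 4.3 Limitations

Beyond the last adherent control, the estimate is a model-based extrapolation. Proposition 4 shows that this dependence on the model cannot be avoided. The results therefore also quantify how strong routine pooling is, and they support the scrutiny of it urged by Gervasoni et al. (2026).

We assume bounded covariates, absorbing treatment and administrative censoring, with eligibility ending only at treatment or the event. The Gaussian simulation mechanism of Karim (2026) is not literally covered. We establish optimal rates but not efficient constants, and we report no simulations. At short horizons the weighted fit may be more precise.

### 4.4 Extensions

At short horizons the nesting and weighted equations could be combined to improve precision. Treatment discontinuation would need further structure, because the treated arm would then be artificially censored too. Matching lower bounds for the Cox model, and rates for the pooled logistic model, remain open.

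### 4.5 Conclusion

Under the standard pooled additive-hazards model with absorbing treatment, the per-protocol curve can be estimated without censoring weights. The sample size required is quadratic in the horizon, and that order is optimal.

## Appendix A. Proofs of Propositions 1 and 2

In Appendices A and C, the constants $c,C>0$ depend only on $(d,p,M,\kappa)$ and, in Appendix C, on $\sigma_*$.

### A.1 Proposition 1

Let $t\ge1$. On $\{G\ge m+1\}$, condition (C1) shows that $T^\infty>m+t$ implies $T>m+1$. Hence

$$R_m(1-A_m)1\{T^\infty>m+t\}=R_{m+1}1\{T^\infty>m+t\}.$$

Take expectations. On the left, condition on $(R_m,A_m,Z_m)$ and use (C2). On the right, condition on $(R_{m+1},Z_{m+1})$. This gives (2).

For (b), use induction on $t$, simultaneously for all $m$. All curves equal one at $t=0$. If they are known up to $t-1$, the right side of (2) is known. In each of the three models, $S^0_m(t\mid z)$ is then a known, strictly increasing function of $\gamma(m,t)$. The left side of (2) is strictly increasing too, because the control arm has positive probability. Thus (2) determines $\gamma(m,t)$. ∎

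### A.2 A maximal inequality

**Lemma A.** *Let $f_t$ be functions of one subject's data, indexed by a finite ordered set. Suppose that, almost surely, $|f_t|\le V$ and $t\mapsto f_t$ has total variation at most $V$. Then $E\max_t|(\mathbb P_n-P)f_t|\le CV/\sqrt n$ with $C$ absolute.*

*Proof.* Write $f_t$ as a difference of two nondecreasing processes with values in $[0,2V]$. Such a process satisfies $g_t=\int_0^{2V}1\{g_t>x\}\,dx$. For fixed $x$, the function $t\mapsto\mathbb P_n1\{g_t>x\}$ is the empirical distribution function of the first index at which $g$ exceeds $x$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the probability that its maximal error exceeds $y$ by $2e^{-2ny^2}$. Integrate over $y$ and then over $x$. ∎

By refining grids, the lemma also holds for continuous paths on an interval. It applies to products of a fixed number of bounded monotone processes. We use repeatedly that, on $\{R_m=1\}$, the function $t\mapsto e^{-b(t)^\top Z_m}$ is a survival curve and so is nonincreasing.

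### A.3 Proposition 2

**Step 1: a good event.** Let $\mathcal E$ be the event that $\mathbb P_nR_{J_d}\ge\kappa/2$ and $\lambda_{\min}\{\mathbb P_n(IZ_GZ_G^\top)\}\ge\kappa/2$. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le Ce^{-cn}$. For $m<J_d$ we have $R_m\ge R_m(1-A_m)\ge R_{J_d}$. Therefore every $u$ and $v$ used in (4) lies in $[c,C]$, and on $\mathcal E$ so does its estimate.

**Step 2: the treated-arm fit.** By (C1)–(C3), the gradient of the objective at $b(t)$ is an average of mean-zero terms:

$$U_t=\mathbb P_n\big[IZ_G\{Y(t)-e^{-b(t)^\top Z_G}\}\big].$$

On $\mathcal E$, the Hessian has smallest eigenvalue at least $(\kappa/2)e^{-M(M+1)}$ throughout the ball $\|b\|\le M+1$. Strong convexity gives $\|\hat b(t)-b(t)\|\le C\|U_t\|$. Put $\epsilon=\max_{t\le H}\|U_t\|$. Lemma A, applied to each coordinate, gives $E\epsilon\le C/\sqrt n$.

**Step 3: the averages.** Let $e_m$ be the maximum of $|(\mathbb P_n-P)We^{-b(t)^\top Z_m}|$ over $W\in\{R_m,R_m(1-A_m)\}$ and $0\le t\le\min(H,K-m)$. Lemma A gives $Ee_m\le C/\sqrt n$. On $\mathcal E$,

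$$|\hat u_m(t)-u_m(t)|+|\hat v_m(t)-v_m(t)|\le C(\epsilon+e_m).\tag{6}$$

Replacing the first subject by an independent copy changes $e_m$ by at most $1/n$. By symmetry between subjects,

$$E\{(\mathbb P_nA_m)e_m\}=E(A_{m,1}e_m)\le\Pr(G=m)(Ee_m+1/n).$$

Summing over $m$ yields

$$E\sum_{m<J_d}(\mathbb P_nA_m)e_m\le C/\sqrt n.\tag{7}$$

**Step 4: one block.** Fix $m=iJ$ with $i\le d$. We show that

$$E\Big[1_{\mathcal E}\max_{1\le t\le H}|\hat D(m,t)-D(m,t)|\Big]\le C/\sqrt n,\tag{8}$$

with no factor of $J$. Let $s=\min(J,t)$ and

$$\phi(u,v)=\int_0^1\frac{dx}{xu+(1-x)v},$$

so that $\log u-\log v=(u-v)\phi(u,v)$. The function $\phi$ is decreasing in each argument, and is bounded and Lipschitz on $[c,C]^2$. Regrouping the sum that defines $D$ gives

$$D(m,t)=\log u_{m+s}(t-s)-\log u_m(t)+\sum_{j<s}a_j(t)\phi_j(t),\tag{9}$$

where

$$a_j(t)=E\{A_{m+j}e^{-b(t-j)^\top Z_{m+j}}\},\qquad\phi_j(t)=\phi\{u_{m+j}(t-j),v_{m+j}(t-j)\}.$$

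The same formula holds for the estimates. Inequality (6) controls the second term of (9), and also the first when $t\ge J$. When $t<J$ the first term is $\log ER_{m+t}$, and Lemma A applies because $R_{m+t}$ is monotone in $t$.

For the sum, define

$$f_t=\sum_{j<\min(J,t)}A_{m+j}e^{-b(t-j)^\top Z_{m+j}}\phi_j(t).$$

In the estimated sum, first replace $\hat\phi_j$ by $\phi_j$, and then replace $\hat b$ by $b$. Since $\hat a_j\le C\,\mathbb P_nA_{m+j}$, on $\mathcal E$ we obtain

$$\Big|\sum_{j<s}(\hat a_j\hat\phi_j-a_j\phi_j)\Big|\le C\sum_{j<J}(\mathbb P_nA_{m+j})(\epsilon+e_{m+j})+|(\mathbb P_n-P)f_t|.$$

The first term does not depend on $t$. Its mean is at most $C/\sqrt n$, by Step 2, (7) and $\sum_jA_j\le1$.

For each subject, at most one $j$ contributes to $f_t$. That term is zero for $t\le j$. For $t>j$ it is the product of a survival curve and the bounded nondecreasing function $\phi_j(t)$. Lemma A therefore controls the second term, which proves (8).

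**Step 5: summing the blocks.** Since $\sum_{k<N}\sum_i|\ell_i(k)|\le CN^{d+1}$, equations (4) and (8) give

$$E\Big[1_{\mathcal E}\max_{\tau\le H}|\hat B_A(0,\tau)-B_A(0,\tau)|\Big]\le CN^{d+1}/\sqrt n.$$

Let $x_1$ and $x_0$ be the errors in the logarithms of the estimated marginal survival probabilities $\hat u_0(\tau)$ and $\hat u_0(\tau)e^{\hat B_A(0,\tau)}$. The true probabilities are at most one, and $1\wedge|e^x-1|\le2|x|$. Hence $\mathcal L\le2\max_\tau(|x_0|+|x_1|)$ on $\mathcal E$. Together with (6) and Step 1, this proves (a).

**Step 6: approximate models.** Steps 1–4 use only the treated-arm model, so for (b) it remains to bound the bias. Define $\beta_m(t)$ and $\beta'_m(t)$ by

$$E\{R_mS^0_m(t\mid Z_m)\}=e^{\beta_m(t)}u_m(t),\qquad E\{R_m(1-A_m)S^0_m(t\mid Z_m)\}=e^{\beta'_m(t)}v_m(t).$$

Both lie within $\zeta$ of $B_A(t)$. The difference of the two left sides is $e^{\beta''}(u_m-v_m)$ for some $\beta''$ in the same range. Thus

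$$e^{\beta_m-\beta'_m}-1=\frac{u_m-v_m}{u_m}\big(e^{\beta''-\beta'_m}-1\big),$$

which gives $|\beta_m-\beta'_m|\le C\zeta\Pr(G=m)$.

By (2), $\Delta(m,t)=\beta'_m(t)-\beta_{m+1}(t-1)$. Summing over a block gives $D(0,t)=B_A(t)-B_A(t-s)+O(\zeta)$. Summing over at most $\lceil N\rceil$ blocks shows that the right side of (4) equals $\beta_0(\tau)+O(N\zeta)$. This adds at most $CN\zeta$ to $|x_0|$, which proves (b). ∎

## Appendix B. Proofs of Propositions 3 and 4

The upper bound in Proposition 3 follows from Proposition 2 and $\mathcal L\le1$. For the lower bounds take $Z_m=(1,L_m)^\top$. Any further coordinates can be independent random signs with zero coefficients. Put $\eta=1/(4J)$, so that $N/4\le\eta K\le N/2$. Constants in this appendix depend at most on $d$.

### B.1 Reduction to two laws

Each law is generated as follows.

1. Draw the whole covariate path $L$.
2. At each visit toss an independent coin with success probability $\pi(L_m)\in[\eta,1/2]$. Let $G^*$ be the first success.
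3. Given $L$, and independently of the coins, draw $T^\infty$ from an untreated hazard that depends only on past covariates. If $T^\infty\le m$, set $T^m=T^\infty$. Otherwise continue $T^m$ from time $m$ with a treated hazard.
4. Set $G=G^*$ if $G^*<\min(T^\infty,K)$, and $G=\infty$ otherwise. Put $T=T^G$.

Conditions (C1) and (C2) and sequential exchangeability hold. Also $R_m=1\{T^\infty>m,\ G^*\ge m\}$.

We compare laws $P_0$ and $P_1$ that share the distribution of $(L,G^*)$. Given $(L,G^*)$, let $\lambda_0$ and $\lambda_1$ be the hazards of $T$. The conditional Kullback–Leibler divergence of the event time censored at $K$ is

$$\int_0^KP_1(T>s\mid L,G^*)\{\lambda_1\log(\lambda_1/\lambda_0)-\lambda_1+\lambda_0\}\,ds.$$

The observed data are a function of $(L,G^*)$ and this censored time. Using $\log x\le x-1$, their divergence satisfies

$$\mathrm{KL}\le E\int_0^K\frac{(\lambda_1-\lambda_0)^2}{\lambda_0}\,ds.\tag{10}$$

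If $\mathrm{KL}\le1/(2n)$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) then gives, for any class $\mathcal P$ containing both laws,

$$\mathcal R(\mathcal P)\ge|\mathrm{MRD}_{P_1}(H)-\mathrm{MRD}_{P_0}(H)|/8.\tag{11}$$

In every case below, treatment has no effect under $P_0$.

### B.2 The pooled model, without and with interaction

Let the $L_m$ be independent Bernoulli$(\eta)$ variables, with $\pi(1)=1/2$ and $\pi(0)=\eta$. The marginal success probability $q=3\eta/2-\eta^2$ lies in $[\eta,5/16]$. Given that its coin fails, $L_m$ is Bernoulli with mean $\mu=\eta/\{2(1-q)\}$. Put $\nu=\eta-\mu$, so that $\eta/4\le\nu\le\eta$.

Let $0<\delta\le1/(2N)$. Let $\theta$ be a continuous piecewise linear function that vanishes on $(-\infty,0]$ and has $0\le\theta'\le\delta/K$. Under $P_0$ both hazards equal $1/K$. Under $P_1$ set

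$$\Pr(T^\infty>s\mid L)=e^{-s/K}\prod_{0\le m<s}\{1-\theta(s-m)(L_m-\mu)\},\qquad s\le K.\tag{12}$$

Every factor is at least $1/2$, and the corresponding hazard is

$$\frac1K+\sum_{0\le m<s}\frac{\theta'(s-m)(L_m-\mu)}{1-\theta(s-m)(L_m-\mu)}.$$

This is at least $1/K-\delta\eta>0$, so (12) defines a valid survival curve.

**The model is exactly pooled.** Condition on $L_m=l$ and on failure of the first $m$ coins. The factors in (12) remain independent. Those from earlier visits have mean one. The factor from visit $m+j$, evaluated at $s=m+t$, has mean $1-\nu\theta(t-j)$. Dividing the expectation at $s=m+t$ by that at $s=m$ gives

$$S^0_m(t\mid l)=e^{-t/K}\{1-\theta(t)(l-\mu)\}\prod_{j\ge1}\{1-\nu\theta(t-j)\}.\tag{13}$$

This does not depend on $m$. Its logarithm is affine in $l$ because $l$ is binary.

The same calculation gives $\Pr(R_m=1)=(1-q)^me^{-m/K}\ge c$ for $m\le J$. Since $L_m$ is independent of $R_m$, we have $\Pr(G=m,L_m=l)\ge c\eta$ for $m<J$ and both values of $l$. The two lower bounds in (C4) follow.

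**Information in untreated time.** Let $r=\lceil s\rceil$. The event $\{G^*\ge s\}$ has probability at most $e^{-\eta r}$. Given this event, $L_0,\dots,L_{r-1}$ are independent Bernoulli$(\mu)$ variables. The untreated hazard differs from $1/K$ by at most $(2\delta/K)\sum_{m<r}|L_m-\mu|$. The conditional second moment of this sum is at most $\eta r+4\eta^2r^2$.

If $\theta$ vanishes on $[0,s_0]$, the contribution of untreated time to (10) is therefore at most

$$\frac{4\delta^2}{K}\sum_{r>s_0}e^{-\eta r}(\eta r+4\eta^2r^2)\le\frac{C\delta^2}{\eta K}e^{-\eta s_0/2}\le C\delta^2e^{-\eta s_0/2}.\tag{14}$$

**Proposition 3 for $d=0$.** Take $\theta(t)=\delta t_+/K$. Under $P_1$, give the treated the survival curve

$$S^1_m(t\mid l)=e^{-t/K}\{1-\theta(t)(l-\mu)\}.$$

By (13), model (1) holds with bounded $b$ and $B_A(m,t)=\sum_{j\ge1}\log\{1-\nu\theta(t-j)\}$. Both laws thus lie in $\mathcal P_0$.

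The treated hazard is positive and differs from $1/K$ by at most $2\delta/K$. It contributes at most $4\delta^2$ to (10). With (14), this gives $\mathrm{KL}\le C\delta^2$. On the other hand,

$$|\mathrm{MRD}_{P_1}(H)|=e^{-H/K}\{1-\nu\theta(H)\}\Big[1-\prod_{j=1}^{H-1}\Big(1-\frac{\nu\delta j}K\Big)\Big]\ge c\,\delta N,$$

because $\nu\delta H(H-1)/(2K)\ge\delta N/128$ and $\delta N\le1/2$. Choose $\delta=\min\{1/(2N),c/\sqrt n\}$ with $c$ small. Then (11) gives the result.

**Proposition 4 for $\mathcal P_{\rm int}$.** Take $\theta(t)=\delta(t-H/2)_+/K$ and keep the treated hazard at $1/K$. By (13), both laws lie in $\mathcal P_{\rm int}$. Inequality (14) gives $\mathrm{KL}\le C\delta^2e^{-N/16}$. Since $\sum_{j=1}^H\theta(j)\ge\delta H/16$,

$$|\mathrm{MRD}_{P_1}(H)|=e^{-H/K}\Big[1-\prod_{j=1}^H\{1-\nu\theta(j)\}\Big]\ge c\,\delta N.$$

Choose $\delta=\min\{1/(2N),ce^{N/32}/\sqrt n\}$ and apply (11), noting that $N\ge1$.

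### B.3 Trial-specific effects

Keep the covariates, coins and $P_0$ of B.2. Under $P_1$, keep the treated hazard at $1/K$ and let the untreated hazard be $\{1+\varepsilon1(s>H/2)\}/K$, where $0<\varepsilon\le1$. Model (1) holds with

$$B_A(m,t)=-\frac\varepsilon K\{(m+t-H/2)_+-(m-H/2)_+\}.$$

Condition (C4) holds as before, so both laws lie in $\mathcal P_{\rm unp}$. By (10), $\mathrm{KL}\le\varepsilon^2e^{-N/8}$, whereas $|\mathrm{MRD}_{P_1}(H)|\ge c\varepsilon$. Taking $\varepsilon=\min\{1,e^{N/16}/\sqrt{2n}\}$ completes the proof of Proposition 4. ∎

In this example $|B_A(m,t)-B_A(0,t)|\le\varepsilon/N$ for $m\le J$. Taking $\varepsilon=\min(1,N\zeta)$ shows that, when $n\le e^{N/8}/2$, every estimator has worst-case error at least $c\min(1,N\zeta)$ in the setting of Proposition 2(b).

### B.4 Polynomial effects, $d\ge1$

Let $\pi=\eta$ and $L_m=e^{-\eta m/2}$. Under $P_0$, both hazards at study time $s$ equal $\eta e^{-\eta s/2}$. Under $P_1$, add $g'(s)$ to the untreated hazard, where $g(s)=\varepsilon(s/H)^{d+1}$ and $0<\varepsilon\le1$. Then (1) holds under $P_1$ with

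$$b(t)=\big(0,\ 2(1-e^{-\eta t/2})\big)^\top,\qquad B_A(m,t)=g(m)-g(m+t).$$

The leading powers of $m$ cancel, so $B_A$ has degree at most $d$ in $m$.

Under both laws, $\Pr(R_m=1)\ge c$ for $m\le J_d$, and so $\Pr(G=m)\ge c\eta$ for $m<J_d$. For $m<J$ we have $L_m-L_{m+J}\ge c$. Hence $Z_mZ_m^\top+Z_{m+J}Z_{m+J}^\top$ has smallest eigenvalue at least $c$. Summing over $m<J$ and using $2J\le J_d$ verifies (C4).

By (10),

$$\mathrm{KL}\le\int_0^\infty e^{-\eta s}\frac{g'(s)^2}{\eta e^{-\eta s/2}}\,ds=C\varepsilon^2N^{-2d-2}.$$

Also $|\mathrm{MRD}_{P_1}(H)|\ge e^{-2}(1-e^{-\varepsilon})\ge c\varepsilon$. Taking $\varepsilon=\min\{1,cN^{d+1}/\sqrt n\}$ in (11) completes the proof of Proposition 3. ∎

## Appendix C. Proof of Proposition 5

We use three published facts about centred random vectors in $\mathbb R^k$, $k\ge3$, whose coordinates have unit variance.

- **(G1)** For i.i.d. vectors with coordinates bounded by $B$, the maximum coordinate of the normalised sum is within Kolmogorov distance $C\{B^2\log^7(kn)/n\}^{1/6}$ of its Gaussian counterpart (Chernozhukov et al., 2017, Proposition 2.1).
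- **(G2)** If two Gaussian covariance matrices differ entrywise by at most $x\in(0,1)$, the laws of their maxima are within Kolmogorov distance $Cx^{1/3}\log^{2/3}(k/x)$ (Chernozhukov et al., 2015, Theorem 2).
- **(G3)** A Gaussian maximum falls in any given interval of length $x$ with probability at most $Cx\sqrt{\log k}$ (Chernozhukov et al., 2015, Theorem 3).

We apply these to the coordinates $\pm\psi_\tau/\sigma_\tau$, repeating a coordinate if necessary. Put $\omega=JN^{d+1}$, $\rho=\log(nK)$ and $r=\sqrt{\rho/n}$. All bounds below are uniform over the stated class.

**Linearisation.** Evaluate every sample average in Sections 2.2 and 2.3 that involves $\hat b(t)$ at the true $b(t)$ instead. The scores and the averages defining $\Gamma$, $w$ and the gradients of $w$ number $O(K^2)$ and have bounded summands. By Hoeffding's inequality and a union bound, all are within $Cr$ of their means with probability at least $1-1/n$.

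On this event and $\mathcal E$, Step 2 of A.3 gives $\|\hat b(t)-b(t)\|\le Cr$ for all $t$. For large $n$ each minimiser is therefore interior and solves its score equation. The relevant derivatives are bounded, and $w$ and $\lambda_{\min}(\Gamma)$ are bounded below. Taylor expansion gives

$$\hat b(t)-b(t)=\mathbb P_n\mathrm{IF}_b(t)+O(r^2),\qquad\log\hat w-\log w=\mathbb P_n\mathrm{IF}_{\log w}+O(r^2).$$

These influence functions are bounded by $C$, and their plug-in versions differ from them by at most $Cr$.

The absolute coefficients of the logarithms in (4) sum to at most $C\omega$. The error of $\hat B_A$ is thus $O(\omega r)=o(1)$, with linearisation remainder $O(\omega r^2)$. Exponentiating, and using $u_0e^{B_A}\le1$, gives

$$\widehat{\mathrm{MRD}}(\tau)-\mathrm{MRD}(\tau)=\mathbb P_n\psi_\tau+O(\omega^2r^2),\qquad|\psi_\tau|\le C\omega,\qquad|\hat\psi_\tau-\psi_\tau|\le C\omega^2r.\tag{15}$$

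**Covariances.** Another union bound gives $\max_{\tau,\tau'}|(\mathbb P_n-P)\psi_\tau\psi_{\tau'}|\le C\omega^2r$ with probability at least $1-1/n$. Combine this with (15), $\sigma_\tau\ge\sigma_*$ and the Cauchy–Schwarz inequality in $L^2(\mathbb P_n)$. It follows that $|\hat\sigma_\tau/\sigma_\tau-1|\le C\omega^2r$, and that the estimated and true correlation matrices differ entrywise by at most $C\omega^2r$.

**Coverage.** Let $F$ be the distribution function of the largest absolute coordinate of a Gaussian vector with the true correlation matrix. By (G1), the law of $Q=\max_{\tau\in\mathcal T}|\sqrt n\,\mathbb P_n\psi_\tau/\sigma_\tau|$ is within Kolmogorov distance $o(1)$ of $F$. In particular, $Q=O_p(\sqrt\rho)$.

By (15), the maximal studentised error of $\widehat{\mathrm{MRD}}$ differs from $Q$ by $O_p(\omega^2\rho/\sqrt n)=o_p(\rho^{-1/2})$. By (G3), its law is also within $o(1)$ of $F$.

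Given the data, the multiplier vector is Gaussian with the estimated correlation matrix. Since $\omega^2r\rho^2\to0$, (G2) shows that the conditional law of its maximum is within $o(1)$ of $F$, with probability tending to one. On that event $\hat c$ lies between two deterministic quantiles of $F$ at levels $1-\alpha\pm o(1)$. As $F$ is continuous, the coverage tends to $1-\alpha$. ∎

## Appendix D. Proof of Proposition 6

Let $F_0$ and $F_1$ be the population versions of $\hat F_0$ and $\hat F_1$ at the true $\beta$. Let $\epsilon=\max_i\sup_{[0,M]}|\hat F_i-F_i|$. The summands are monotone in $x$ and Lipschitz in $\beta$, so Lemma A gives

$$E\epsilon\le C\big(n^{-1/2}+E\|\hat\beta-\beta\|\big).$$

On $[0,M]$ we have $F_0'\le-c$, because $\Pr(A_0=0)\ge\kappa$. Proposition 1(a) gives

$$F_0\{\Lambda(s+1)\}=F_1\{\Lambda(s)\}\quad\text{for all real }s\in[0,K-1].$$

The population recursion is thus a unit shift in time, and we measure errors on the time axis.

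Put $h=4K\epsilon/(c\kappa)$, and suppose first that $h\le1$. Assume that $\hat\Lambda(t-1)=\Lambda(s)$ for some $s\in[0,K-2]$. The candidate $x=\Lambda(s+1)$ makes the criterion at most $2\epsilon$. The minimiser therefore satisfies $|F_0\{\hat\Lambda(t)\}-F_0\{\Lambda(s+1)\}|\le4\epsilon$, and so

$$|\hat\Lambda(t)-\Lambda(s+1)|\le4\epsilon/c.$$

Since $\Lambda'\ge\kappa/K$, it follows that $\hat\Lambda(t)=\Lambda(s')$ for some $s'$ with $|s'-s-1|\le h$.

Starting from $s_0=0$, induction gives $\hat\Lambda(t)=\Lambda(s_t)$ with $|s_t-t|\le th$ for every $t\le K/2$. The inductive step applies because $s_{t-1}\le2(t-1)\le K-2$. As $\Lambda'\le M/K$, we obtain $|\hat\Lambda(t)-\Lambda(t)|\le Mh$.

If $h>1$ the same bound holds, because both values lie in $[0,M]$. Taking expectations completes the proof. ∎
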